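# The price of consistent labels in q-means: a query–memory trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$-means algorithm of Kerenidis, Landman, Luongo and Prakash assigns $N$ points to $k$ centroids in superposition, up to an error $\delta$ in the squared distances. It then treats this noisy assignment as a fixed function that can be called repeatedly. We study the cost of such consistency when the points, of squared norm at most $\eta\ge\delta$, are accessed only through state-preparation unitaries.

Suppose that a procedure answers $t\ge2$ calls like a fixed valid labelling, up to total error $\epsilon\le1/10$. Suppose also that it makes at most $q$ queries in each call and keeps $S$ qubits between calls. For $N$ at least a fixed polynomial in $t$, $\eta/\delta$ and $1/\epsilon$, we prove
$$q=\Omega\left(\frac{\eta}{\delta}\Big(1+\frac{t}{S+\epsilon}\Big)\right),$$
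even if classical memory and randomness are unlimited. We achieve $q=\widetilde O\big(\frac\eta\delta(\sqrt k+\frac t{S+\epsilon})\big)$ for $S=0$ and for every $S$ above a polylogarithmic threshold. In these ranges the trade-off is therefore tight up to logarithms for constant $k$. We also show that preparing the label state of $q$-means with infidelity $\epsilon$, for a labelling fixed by the data and a random seed, takes $\widetilde\Theta(\eta/(\delta\epsilon))$ queries for constant $k$.

## 1 Introduction

Quantum algorithms for machine learning often turn a numerical estimate into a discrete decision, such as the cluster of a point. Near a decision boundary several answers are acceptable, and two runs may give different ones. A classical algorithm can write down its first answer and reuse it. A subroutine called in superposition cannot do this, because a classical record of the question destroys the superposition.

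The $q$-means algorithm [1] meets this difficulty explicitly. Its first two steps label all points in superposition in time $\widetilde O(k\eta/\delta)$. Its last two steps invoke that procedure many times, and their analysis needs the labels to stay the same. Section 4.5 of [1] proposes to ensure this by consistent phase estimation, and sketches a variant that is meant to be deterministic with probability $1-1/\mathrm{poly}(N)$ at logarithmic overhead. The running time analysis charges nothing further for consistency.

We show that, with state-preparation access to the data, consistency must be paid for in queries or in quantum memory. Up to logarithms, each qubit of memory and each additional multiple of $\eta/\delta$ queries contribute multiplicatively to the number of calls that can be answered consistently.

### 1.1 Related Work

Cornelissen, Doriguello, Luongo and Tang [2] and Chen et al. [3] gave faster versions of $q$-means in models that allow the entries of the data to be read. The lower bounds in [2] concern the computation of centroids from a given partition, so they do not address labelling. Minimum finding with noisy values is studied in [4, 5], building on [6]. It returns an acceptable answer, which may change from run to run.

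Ambainis [7] and Ta-Shma [8] made phase estimation consistent by shifting the rounding grid at random. For precision $\gamma$, this leaves a given phase ambiguous with probability $\Delta$ at cost $\widetilde O(1/(\gamma\Delta))$. Adding the resulting amplitude errors over $t$ calls would require $\Delta\approx\epsilon^2/t^2$. Rall [9] observed that deterministic coherent rounding is impossible without a promise on the phase, and our Theorem 6.1(a) is a multivariate form of that observation. Impagliazzo, Lei, Pitassi and Sorrell [10] proved a classical lower bound for reproducibly testing a coin, by examining the region where its acceptance probability changes. Lemma 3.2 has the same starting point. We know of no earlier trade-off between the queries and the quantum memory needed for consistent rounding.

Several of our tools come from other areas. The algorithm uses exponential shifts as in Miller, Peng, Vladu and Xu [11], and stores its garbage in a version of Zhandry's compressed oracle [12]. Its analysis without memory is related to the theorem of Regev and Schiff [13] that a faulty oracle gives no Grover speedup. The lower bound replaces quantum memory by the maximally mixed state, as in Aaronson [14]. It then uses a multi-instance game, with the observation of Chung, Guo, Liu and Qian [15] that a random position remains fresh even after post-selection.

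### 1.2 Labels in $\delta$-$k$-means

The dataset $V$ consists of $v_1,\dots,v_N\in\mathbb R^d$ with $1\le\|v_i\|^2\le\eta$. The centroids $c_1,\dots,c_k$ are known classically and satisfy $\|c_j\|^2\le\eta$. Throughout, $k,d\ge2$, $0<\epsilon\le1/10$, and
$$\gamma:=\delta/\eta\in(0,1].$$
The *score* of centroid $j$ for point $i$ is $s_{ij}=-\|v_i-c_j\|^2/\eta$. The label $j$ is *valid* for $v_i$ if $s_{ij}\ge\max_{j'}s_{ij'}-\gamma$. This is the assignment rule of $\delta$-$k$-means [1]. A labelling $\ell=(\ell_1,\dots,\ell_N)$ is valid if all its entries are. Writing labels in binary, we associate with it the state and the oracle
$$|\psi_\ell\rangle=\frac1{\sqrt N}\sum_i|i,\ell_i\rangle,\qquad O_\ell|i,b\rangle=|i,b\oplus\ell_i\rangle .$$

### 1.3 Our results

Both results count state-preparation queries. The notation $\widetilde O$ hides polylogarithmic factors in $N,d,k,t,1/\gamma$ and $1/\epsilon$. The first result concerns the state that Steps 1 and 2 of $q$-means are meant to produce.

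**Result 1.** *Preparing $|\psi_\ell\rangle$ with expected infidelity $\epsilon$, for a valid $\ell$ determined by the input and a random seed, requires $\Omega(\frac{\eta}{\delta\epsilon})$ queries. It can be done with $\widetilde O(\frac\eta\delta(\sqrt k+\frac1\epsilon))$ queries. Without a seed, no finite number of queries guarantees fidelity above $1/2$.*

In particular, infidelity $1/N$ costs $\Omega(N\eta/\delta)$ queries, and the seedless sketch in [1] cannot be completed for all datasets.

Result 1 leaves open the possibility that a procedure achieves consistency by remembering its past work. Our main result accounts for this. Its formal versions are Theorems 5.1 and 6.2.

**Result 2.** *Consider procedures that answer $t\ge2$ calls like $O_\ell$, for a random valid $\ell$, up to total error $\epsilon$. Allow them at most $q$ queries in each call, $S$ qubits between calls, and unlimited classical memory. If $N\ge C_0t^4\eta/(\delta\epsilon^3)$, for an absolute constant $C_0$, then*
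$$q=\Omega\left(\frac\eta\delta\Big(1+\frac t{S+\epsilon}\Big)\right).$$
*Conversely, $q=\widetilde O\big(\frac\eta\delta(\sqrt k+\frac t{S+\epsilon})\big)$ suffices when $S=0$ or $S$ exceeds a polylogarithmic threshold.*

For constant $\epsilon$ the upper bound holds for every $S$, since a small memory can be ignored. Thus, for constant $\epsilon$, $t\ge k$ and $N$ as above, sustaining the cost $\widetilde O(k\eta/\delta)$ of [1] over $t$ consistent calls takes about $t/k$ qubits, up to logarithms. For comparison, the tomography in one iteration of $q$-means makes on the order of $kd\eta/\delta^2$ calls or more.

These are bounds on the labelling subroutine. They are not lower bounds for computing centroids, which need not pass through a consistent oracle. The access model also matters, since an algorithm that can read entries can label a point exactly with $O(d)$ reads.

## 2 Quantum preliminaries

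We use the access assumed in [1, Theorem 4.1], which also describes points produced by quantum circuits. The norms $\|v_i\|$ are known. A *query* is an application of
$$\sum_i|i\rangle\langle i|\otimes U_i,\qquad U_i|0\rangle=v_i/\|v_i\|,$$
or of its inverse, possibly controlled. The $U_i$ act on $O(\log d)$ qubits. They are part of the input, and algorithms must work for every choice of them. Operations that do not depend on the input are free.

**Theorem 2.1 (Distance estimation [16], [1, Section 4.2]).** *There is a unitary circuit with $O(a^{-1}\log(1/\zeta))$ queries and $\mathrm{polylog}(d,1/a,1/\zeta)$ work qubits whose output register, if measured, is within $a$ of $s_{ij}$ with probability at least $1-\zeta$.*

This is amplitude estimation followed by a median. The circuit may leave garbage. We also need a standard consequence, in the style of [4, 6].

**Lemma 2.2 (Approximate maximum).** *Let $J\subseteq[k]$ be nonempty, and let $X_j=s_{ij}+o_j$ with known $o_j\in[0,1]$. There is a unitary circuit that finds $j\in J$ with $X_j\ge\max_{j'\in J}X_{j'}-\tau$ with probability at least $1-\zeta$. It uses $(\sqrt k/\tau)L$ queries and $L$ work qubits, where $L=\mathrm{polylog}(k,d,1/\tau,1/\zeta)$.*

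*Proof.* In uniform superposition over $J$, estimate $X_j$ to accuracy $\tau/4$, with failure probability a sufficiently large power of $\zeta\tau/k$. Apply fixed-point amplitude amplification [17], tuned to success probability $1/(2k)$, to the event that the estimate is at least $x$. Except with negligible probability, this finds an index if $\max_J X_j\ge x+\tau/4$, and any index it finds has $X_j\ge x-\tau/4$. Perform binary search on $x$ down to width $\tau/2$, using fresh qubits in each of the $O(\log(2/\tau))$ rounds. ∎

The next two facts hold for functions with values in a Hilbert space. A function of independent variables has *coordinate degree* at most $D$ if it is a sum of functions that each depend on at most $D$ variables. We write $\mathbb E_i$ for averaging over variable $i$.

**Theorem 2.3 (Efron–Stein decomposition [18, Section 8.3]).** *If $f$ has coordinate degree at most $D$, then for every $K\ge1$,*
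$$\sum_{|J|=K}\mathbb E\Big\|\prod_{i\in J}(1-\mathbb E_i)f\Big\|^2\le\binom DK\,\mathbb E\|f\|^2 .$$

Indeed, $f$ is an orthogonal sum of components $f_Z$ with $|Z|\le D$, and the product keeps exactly those with $Z\supseteq J$.

**Theorem 2.4 (Bernstein's inequality [19]).** *A trigonometric polynomial $g$ of degree at most $p$ satisfies $\max\|g'\|\le p\max\|g\|$.*

## 3 Modelling consistent labels

**Definition 1 (Label state preparation).** A preparation procedure draws a seed $r$ independently of the input. It then runs a circuit, which may measure and discard registers, and outputs a state $\rho_r$. It has *error* $\epsilon$ if, on every input,
$$\mathbb E_r\max_{\ell\text{ valid}}\langle\psi_\ell|\rho_r|\psi_\ell\rangle\ge1-\epsilon .$$

**Definition 2 (Labeller).** A $(q,S)$-*labeller* has $S$ qubits of quantum memory and a classical memory of any finite size. Both are initialized independently of the input, possibly at random. In each call it receives an index register and an answer register, makes at most $q$ queries, and returns the two registers. It may use measurements and any amount of temporary workspace, but only the two memories survive the call.

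A *user* is any quantum algorithm that makes $t$ calls and has no other access to the memories. It may depend on the input. The labeller is $(t,\epsilon)$-*consistent* if, for every input, there is a distribution on valid labellings with the following property. Replacing all calls by $O_\ell$, for a single sample $\ell$, changes the output distribution of any user by at most $\epsilon$ in total variation.

All our lower bounds use one family of inputs. For $y\in(\mathbb R/2\pi\mathbb Z)^N$, let
$$v_i=\sqrt\eta\,(\cos y_i,\sin y_i),\qquad c_\pm=(0,\pm\sqrt\eta),$$
and let $U_i$ be the rotation by $y_i$. If $d>2$ we pad with zeros, and if $k>2$ we repeat centroids. The *sign* of a label is $+$ if it names a copy of $c_+$, and $-$ otherwise.

At angle $u$, the two squared distances differ by $4\eta\sin u$. Hence only $+$ is valid on $[\gamma/2,\gamma]$, and only $-$ is valid on $[-\gamma,-\gamma/2]$. Each matrix entry of a query depends on at most one angle and has trigonometric degree at most one. A purified state after $q$ queries therefore has coordinate degree and total trigonometric degree at most $q$.

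**Claim 3.1.** *A $q$-query preparation procedure with error $\epsilon$, or a $(t,\epsilon)$-consistent $(q,S)$-labeller, has $q\ge0.4/\gamma$.*

*Proof.* Compare the input with all angles $\gamma$ to the input with all angles $-\gamma$. Their queries differ by at most $2\gamma$ in norm. The distributions of one measured sign thus differ by at most $2\gamma q$ in total variation, and they must differ by at least $1-2\epsilon$. ∎

Let $n=\lceil1/\gamma\rceil$, and define
$$\kappa(u)=\frac1n\sum_{h=0}^{n-1}e^{\mathrm ihu},\qquad \mu(u)=\frac n{2\pi}|\kappa(u)|^2,\qquad \theta=\frac1{5000(1+\gamma q)} .$$
Then $\mu$ is a probability density on the circle. We have $|\kappa|\le1$ everywhere, and $|\kappa(u)|\ge\cos((n-1)u/2)\ge3/4$ for $|u|\le\gamma$. The next lemma quantifies the inability of amplitudes to jump from one sign to the other.

**Lemma 3.2.** *If $\alpha_+,\alpha_-$ are vector-valued trigonometric polynomials of degree at most $q$, then*
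$$\mathbb E_{u\sim\mu}\max_{\sigma\text{ valid at }u}\|\alpha_\sigma(u)\|\le(1-\theta)\Big(\mathbb E_{u\sim\mu}\big[\|\alpha_+(u)\|^2+\|\alpha_-(u)\|^2\big]\Big)^{1/2}.$$

*Proof.* Scale so that the expectation on the right is $1$, and call the left side $B$. Let $E$ be the set of angles where $+$ is valid and attains the maximum. It contains $[\gamma/2,\gamma]$ and avoids $[-\gamma,-\gamma/2]$. With $f=\|\kappa\alpha_+\|$,
$$2-2B=\mathbb E_\mu\big[(\|\alpha_+\|-1_E)^2+(\|\alpha_-\|-1_{E^c})^2\big]\ge\frac n{2\pi}\int\big(f-|\kappa|1_E\big)^2du .$$
Put $p=q+n$, so that $1/p\le\gamma$. By Theorem 2.4, $f$ is Lipschitz with constant $p\max f$. We find an interval of length $1/(24p)$ on which $f$ differs from $|\kappa|1_E$ by at least $1/4$. Note that on $[-\gamma,\gamma]$ the latter function takes values in $\{0\}\cup[3/4,1]$.

- If $\max f\ge3$, then $f\ge3/2$ within distance $1/(2p)$ of a maximizer.
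- If $\max f<3$ and $f(u_0)=3/8$ for some $u_0\in[-\gamma,\gamma]$, then $f\in[1/4,1/2]$ within distance $1/(24p)$ of $u_0$. At least one half of that neighbourhood lies in $[-\gamma,\gamma]$.
- Otherwise $f$ is below $3/8$ on all of $[-\gamma,\gamma]$, or above $3/8$ on all of it. We use $[\gamma/2,\gamma]$ or $[-\gamma,-\gamma/2]$, respectively.

It follows that $1-B\ge n/(1536\pi p)\ge\theta$. ∎

## 4 The labelling algorithm

The algorithm gives each point its own seed $r_i$. For most seeds a circuit $A_{i,r_i}$ outputs an essentially fixed label, so its workspace can be uncomputed. The garbage left by the remaining seeds is either discarded or kept for the next call on the same point.

> **Algorithm 1.** Consistent labelling.
>
> **Require:** Ambiguity parameter $\Delta\in(0,1]$ and capacity $K\ge0$.
>
> Draw independent seeds $r_1,\dots,r_N$. Start with an empty list in quantum memory. The list holds pairs of an index and a nonzero workspace string, sorted by index. On a call with registers $|i,b\rangle$:
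>
> 1. Coherently move the string of $i$ from the list into the workspace, using the zero string if $i$ is absent.
> 2. Apply $A_{i,r_i}$, XOR its output label into $b$, and apply $A_{i,r_i}^\dagger$.
> 3. If $K=0$, discard the workspace. Otherwise coherently move it back, creating no entry for the zero string. Then measure whether the list has $K$ entries, and give up if it does.

### 4.1 Choosing the seeds

Set
$$\zeta=\Big(\frac{\epsilon}{20Nt}\Big)^2,\qquad\lambda=\ln\frac k\zeta,\qquad\tau=\frac\gamma{2\lambda},\qquad a=\frac{\tau\Delta}4,\qquad h=\lceil3\lambda\rceil .$$
Fix a point $i$. Its seed consists of independent exponential variables $E_1,\dots,E_k$ of mean one. Put $X_j=s_{ij}+\tau E_j$, and define the set of *contenders*
$$\Gamma=\{j:X_j\ge\max_{j'}X_{j'}-a\}.$$
The seed is *ambiguous* if $|\Gamma|\ge2$.

We need ambiguity to be rare even conditionally on the label. Otherwise a user could find ambiguous points by searching for a rare label.

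**Claim 4.1.** *For every $j$, $\Pr[j\in\Gamma,\ |\Gamma|\ge2]\le\Delta\Pr[\Gamma=\{j\}]$.*

*Proof.* Condition on $z=\max_{j'\ne j}X_{j'}$, and let $G(x)=\Pr[X_j>x]$. The two probabilities are $G(z-a)-G(z+a)$ and $G(z+a)$. We have $G(z-a)\le e^{2a/\tau}G(z+a)$, and $e^{\Delta/2}-1\le\Delta$. ∎

A seed is *exceptional* if some $E_j$ exceeds $\lambda$, or if more than $h$ of the $X_j$ are within $\tau$ of their maximum.

**Claim 4.2.** *A seed is exceptional with probability at most $2\zeta$. If it is not exceptional, every contender is valid.*

*Proof.* The first event has probability at most $ke^{-\lambda}=\zeta$. For the second, assume $k>h$. Condition on the $(h+1)$-st largest value $x$ and on the set of indices of the $h$ larger values. Each of these exceeds $x+\tau$ independently with probability at least $1/e$. The event therefore has probability at most $(1-1/e)^h\le\zeta$.

For a seed that is not exceptional, a contender $j$ satisfies $s_{ij}\ge\max_{j'}s_{ij'}-\tau\lambda-a$, and $\tau\lambda+a\le\gamma$. ∎

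### 4.2 Finding a contender

**Lemma 4.3.** *There are unitary circuits $A_{i,r_i}$ that output a contender with probability at least $1-\zeta$ whenever $r_i$ is not exceptional. For $\Delta\ge\epsilon/(8t)$, they use $\widetilde O((\sqrt k+1/\Delta)/\gamma)$ queries and a workspace of $w=\widetilde O(1)$ qubits.*

*Proof.* Apply Lemma 2.2 a total of $\min(h,k)$ times, each time to the indices not yet selected. The maximizer of $X$ is selected. If it were not, it and the $h$ selected indices would all be within $\tau$ of the maximum. Now estimate the selected $X_j$ to accuracy $a/2$ by Theorem 2.1, and output the index with the largest estimate. This is a contender. Each subroutine is given failure probability $\zeta/(2h)$. ∎

The circuits have a common query schedule, so they can be run controlled on $i$. They need the $E_j$ only to finite precision and capped at $\lambda$, so a finite classical memory suffices.

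For the analysis we idealize these circuits. If $r_i$ is not exceptional, replace $A_{i,r_i}$ by a unitary within $2\sqrt\zeta$ in operator norm that always outputs a contender on input $|0\rangle$. If $r_i$ is exceptional, replace it by a unitary that outputs the maximizer of $X$.

Let $p_{i,r_i}$ be the output distribution of the idealized circuit. Given the seeds, draw $\ell_i\sim p_{i,r_i}$ independently. The pairs $(r_i,\ell_i)$ are then independent, and an unambiguous seed determines its label. Claim 4.1 gives
$$\Pr[r_i\text{ is ambiguous}\mid\ell]\le\Delta. \tag{1}$$

Idealizing changes the output distribution of a user by at most $4t\sqrt\zeta+2N\zeta$. Conditioning $\ell$ on being valid costs at most another $2N\zeta$. These errors sum to less than $\epsilon/2$.

## 5 Analysis

**Theorem 5.1 (Upper bounds).** *There is a threshold $S_0=\widetilde O(1)$ such that, for $S=0$ and for every $S\ge S_0$, there is a $(t,\epsilon)$-consistent $(q,S)$-labeller with*
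$$q=\widetilde O\left(\frac1\gamma\Big(\sqrt k+\frac t{S+\epsilon}\Big)\right).$$
*There is also a label state preparation procedure with error $\epsilon$ and $\widetilde O((\sqrt k+1/\epsilon)/\gamma)$ queries.*

By Section 4.2, it suffices to obtain error $\epsilon/2$ with the idealized circuits. We purify the user, and write $r=(r_1,\dots,r_N)$.

### 5.1 Error analysis without memory

Take $K=0$. On the branch where the discarded workspace is zero, a call acts as
$$\overline O_r=\mathbb E[O_\ell\mid r].$$
Let $\phi(\ell)$ be the user's final state with oracle $O_\ell$. Let $\overline\phi(r)$ be the vector obtained with $\overline O_r$ in its place, and let $\overline\phi_s(r)$ be the corresponding vector just before call $s$.

Put $\Lambda=1-\mathbb E\|\overline\phi\|^2$. For every fixed vector $x$ we have $\mathbb E_{\ell\mid r}\|(O_\ell-\overline O_r)x\|^2=\|x\|^2-\|\overline O_rx\|^2$. Summing over the calls gives
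$$\sum_{s=1}^t\mathbb E\|(O_\ell-\overline O_r)\overline\phi_s\|^2=\Lambda. \tag{2}$$

Let $\chi(\ell)$ be any vector of norm at most one that depends only on $\ell$. Replacing the calls one at a time,
$$\langle\chi,\phi-\overline\phi\rangle=\sum_{s=1}^t\langle\chi_s,(O_\ell-\overline O_r)\overline\phi_s\rangle,$$
where $\chi_s$ is obtained by running the computation with $O_\ell$ backwards from $\chi$. In particular $\chi_s$ depends only on $\ell$.

Let $P_r$ project the index register onto the points with ambiguous seeds. The range of $O_\ell-\overline O_r$ lies in that of $P_r$, and (1) gives $\mathbb E\|P_r\chi_s\|^2\le\Delta$. By Cauchy–Schwarz and (2),
$$|\mathbb E\langle\chi,\phi-\overline\phi\rangle|\le\sqrt{t\Delta\Lambda}. \tag{3}$$
For $\chi=\phi$, the left side is at least $1-\frac12(1+\mathbb E\|\overline\phi\|^2)=\Lambda/2$. Hence $\Lambda\le4t\Delta$, and the right side of (3) is at most $2t\Delta$.

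Now let $\Pi$ be the projector of an output event. With the labeller, this event has probability at least
$$\mathbb E\|\Pi\overline\phi\|^2\ge\mathbb E\|\Pi\phi\|^2-2|\mathbb E\langle\Pi\phi,\phi-\overline\phi\rangle|\ge\mathbb E\|\Pi\phi\|^2-4t\Delta .$$
This holds for every event, so the total variation error is at most $4t\Delta$. Taking $\Delta=\epsilon/(8t)$ proves the case $S=0$.

To prepare a label state, make one call on $N^{-1/2}\sum_i|i,0\rangle$. Let $\ell^*$ label each point by the maximizer of its perturbed scores, and let $\beta$ be the fraction of ambiguous seeds. The branch with zero workspace has overlap at least $1-\beta$ with $|\psi_{\ell^*}\rangle$. The expected fidelity is thus at least $1-2\Delta$, and we take $\Delta=\epsilon/4$.

### 5.2 Error analysis with memory

First suppose that the list has unlimited capacity. It then represents $N$ cells, initially zero, and a call on $i$ uses cell $i$ as its workspace.

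Change the basis of the memory by $\bigotimes_iA_{i,r_i}$. In the new basis, cell $i$ starts in a state $\sum_j\sqrt{p_{i,r_i}(j)}\,|j,g_{ij}\rangle$, and a call simply XORs its label into the answer register. After $s$ calls, the joint state of memory and user is
$$\sum_\ell\Big(\bigotimes_i\sqrt{p_{i,r_i}(\ell_i)}\,|\ell_i,g_{i\ell_i}\rangle\Big)\otimes\phi_s(\ell), \tag{4}$$
where $\phi_s(\ell)$ is the user's state with oracle $O_\ell$. The simulation is therefore exact. It remains to bound the length of the list.

**Claim 5.2.** *After any one of the $t$ calls, the probability that at least $K$ cells are nonzero, averaged over the seeds, is at most $\binom tK\Delta^K$.*

*Proof.* On states of the form (4), the projector onto "cell $i$ is zero" averages $\phi_s$ over $\ell_i\sim p_{i,r_i}$. The probability that all cells in a set $J$ are nonzero is thus a quadratic form in $\phi_s$. This form is the tensor product of the variance under $p_{i,r_i}$ for $i\in J$ and the second moment under $p_{i,r_i}$ for $i\notin J$.

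Let $p_i=\mathbb E_{r_i}p_{i,r_i}$. The second moments average to the second moment under $p_i$. The variance vanishes for an unambiguous seed, so (1) gives, for every function $f$ of the label,
$$\mathbb E_{r_i}\mathrm{Var}_{p_{i,r_i}}(f)\le\mathbb E\big[1_{r_i\text{ ambiguous}}\,|f(\ell_i)-\mathbb E_{p_i}f|^2\big]\le\Delta\,\mathrm{Var}_{p_i}(f).$$
The seeds are independent, and inequalities between positive semidefinite forms are preserved by tensor products. The averaged probability for $J$ is therefore at most
$$\Delta^{|J|}\,\mathbb E\Big\|\prod_{i\in J}(1-\mathbb E_i)\phi_s\Big\|^2,$$
with all expectations taken under $\bigotimes_ip_i$. The function $\phi_s$ has coordinate degree at most $t$. Sum over $|J|=K$ and apply Theorem 2.3. ∎

Take $\Delta=\min\{1,K/(11t)\}$. The bound in the claim is at most $(et\Delta/K)^K\le4^{-K}$. The branch in which Algorithm 1 never gives up is then within expected distance $t2^{-K}$ of the state with unlimited capacity. The total variation error is at most $2t2^{-K}$, which is at most $\epsilon/2$ once $K\ge\log_2(4t/\epsilon)$.

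The list occupies $O(K(w+\log N))$ qubits. For $S\ge S_0$ we can therefore choose such a $K$ with $S/K=\widetilde O(1)$. Lemma 4.3 gives the query count, which completes the proof of Theorem 5.1.

## 6 Lower bounds

### 6.1 The label state

**Theorem 6.1.** *The following hold for every $N$.*

*(a) A preparation procedure with no seed and finitely many queries has error at least $1/2$.*

*(b) A preparation procedure with error $\epsilon$ makes $\Omega(1/(\gamma\epsilon))$ queries.*

*Proof.* (a) Measure the output on input $y\in[-\gamma,\gamma]^N$. Let $g_i(y)$ be the probability of index $i$ with sign $+$, minus the probability of index $i$ with sign $-$. The map that sends $y$ to $y-g(y)$, clipped coordinatewise to $[-\gamma,\gamma]$, is continuous. By Brouwer's theorem it has a fixed point.

At that point, $g_i>0$ implies $y_i=-\gamma$, and $g_i<0$ implies $y_i=\gamma$. Thus no valid sign for $i$ carries more than half the probability of index $i$. For every valid $\ell$, the outcome lies in the support of $|\psi_\ell\rangle$ with probability at most $1/2$. This also bounds the fidelity.

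(b) Set all angles equal to $u\sim\mu$, and fix the seed. Let $\alpha_{i,\sigma}(u)$ be the component of the purified output with index $i$ and sign $\sigma$. For every valid $\ell$,
$$\langle\psi_\ell|\rho_r|\psi_\ell\rangle\le\langle\psi_\ell|\rho_r|\psi_\ell\rangle^{1/2}\le\frac1{\sqrt N}\sum_i\max_{\sigma\text{ valid}}\|\alpha_{i,\sigma}(u)\| .$$
Apply Lemma 3.2 to each $i$, and then Cauchy–Schwarz. The right side has expectation at most $1-\theta$. Hence $\epsilon\ge\theta$, and Claim 3.1 gives $\theta=\Omega(1/(\gamma q))$. ∎

### 6.2 The query–memory trade-off

**Theorem 6.2.** *There is a constant $C_0$ such that, if $t\ge2$ and $N\ge C_0t^4/(\gamma\epsilon^3)$, every $(t,\epsilon)$-consistent $(q,S)$-labeller satisfies*
$$q=\Omega\left(\frac1\gamma\Big(1+\frac t{S+\epsilon}\Big)\right).$$

Let $m=\lfloor t/2\rfloor$. The proof compares two estimates for the following game.

1. Draw $y\sim\mu^{\otimes N}$. Make $m$ calls on uniformly random classical indices $I'\in[N]^m$, with zero answer registers. Keep only the resulting contents $C$ of the classical memory.
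2. Create two independent copies of the labeller, ready for call $m+1$. Give each the classical memory $C$ and a maximally mixed quantum memory.
3. For $s=1,\dots,m$, draw a fresh uniform index $i_s$, call both copies on $|i_s,0\rangle$, and measure their answers. The round is *won* if the two signs are equal and valid.

Let $\omega$ be the probability of winning all $m$ rounds.

**Lemma 6.3.** *For a $(t,\epsilon)$-consistent labeller, $\omega\ge(1-6\epsilon)^2\,4^{-S}$.*

*Proof.* We prove the bound for each fixed $y$. For $I=(i_1,\dots,i_m)$, let $P_I$ be the distribution of the classical memory after calls on $|i_1,0\rangle,\dots,|i_m,0\rangle$. Let $R(\sigma\mid C,I)$ be the probability that one copy in the game gives the sequence of signs $\sigma$. Put
$$Z(C,I)=\sum_{\sigma\text{ valid}}R(\sigma\mid C,I)^2,\qquad f(C,I)=\min\big\{1,\,2^S\sqrt{Z(C,I)}\big\}.$$
The winning probability is $\mathbb E_{I,I'}\mathbb E_{C\sim P_{I'}}Z(C,I)$. We apply consistency to two users.

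*The first user checks that answers repeat.* It calls the labeller on the indices $I$, calls it on them again with fresh registers, and measures every answer. With an oracle $O_\ell$, the two sequences of signs are equal and valid. With the labeller this must happen with probability at least $1-\epsilon$.

Condition on $C$ and on the first sequence $\sigma$. The quantum memory is then a density matrix on $S$ qubits, so it is at most $2^S$ times the maximally mixed state. The second sequence equals $\sigma$ with probability at most $\min\{1,2^SR(\sigma\mid C,I)\}$. For valid $\sigma$ this is at most $f(C,I)$. Therefore
$$\sum_CP_I(C)\big(1-f(C,I)\big)\le\epsilon. \tag{5}$$

*The second user checks that coherence is preserved.* It keeps a private uniform superposition over $I$, and prepares $m$ pairs of registers $|i_s,0\rangle$ controlled on it. It calls the labeller on each pair, and then on each of the same pairs again. It accepts if all its registers are back in their initial joint state. Since $O_\ell^2=1$, the acceptance probability with the labeller is at least $1-\epsilon$.

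Purify the labeller, keeping an untouched copy of its classical memory $C$ after call $m$. In branch $I$, let $z_I$ be the final vector of the labeller and its environment after projecting the pairs onto $|i_s,0\rangle$. The component of $z_I$ with record $C$ has squared norm at most $P_I(C)$. The acceptance probability is $\|\mathbb E_Iz_I\|^2$, so
$$1-\epsilon\le\mathbb E_{I,I'}\langle z_I,z_{I'}\rangle\le\mathbb E_{I,I'}\sum_C\sqrt{P_I(C)P_{I'}(C)} .$$
Equivalently,
$$\mathbb E_{I,I'}\sum_C\Big(\sqrt{P_I(C)}-\sqrt{P_{I'}(C)}\Big)^2\le2\epsilon. \tag{6}$$
So the classical memory, however large, is almost independent of the indices that were asked.

Combine (5) and (6) using $P_{I'}\le2P_I+2(\sqrt{P_I}-\sqrt{P_{I'}})^2$. This gives
$$\mathbb E_{I,I'}\mathbb E_{C\sim P_{I'}}f(C,I)\ge1-6\epsilon .$$
The lemma follows from $Z\ge4^{-S}f^2$ and Jensen's inequality. ∎

**Lemma 6.4.** *Let $D=3mq+m$. If $N\ge32D/\theta^2$, then $\omega\le e^{-m\theta/2}$.*

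*Proof.* Consider round $s$, and fix $I'$ and $i_1,\dots,i_{s-1}$. Purify the game, recording $C$ and the measured signs in registers that are never changed again. Let $\Phi(y)$ be the unnormalized state after projecting onto the event that the first $s-1$ rounds were won. That event has probability $\mathbb E\|\Phi(y)\|^2$.

At most $3mq$ queries have been made, and each projection depends on one angle. Hence $\Phi$ has coordinate degree at most $D$. Let $i$ be uniform, and let $y^{(i)}$ be $y$ with coordinate $i$ independently resampled. Theorem 2.3 with $K=1$ gives
$$\mathbb E\|\Phi(y)-\Phi(y^{(i)})\|^2\le\frac{2D}N\,\mathbb E\|\Phi(y)\|^2. \tag{7}$$
This is a relative error bound, so it remains useful when the earlier rounds are very unlikely to be won.

Let $G_i(y)$ be the contraction that plays round $s$ with index $i$ on input $y$ and projects onto a win. We apply it to $\Phi(y^{(i)})$. Fix $y^{(i)}$, so that only $u=y_i\sim\mu$ remains random.

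The vector $\Phi(y^{(i)})$ is an orthogonal sum over the records, and $G_i(y)$ preserves this orthogonality. In each term, the two copies started from the same $C$ and have given the same signs. They are therefore independent and in identical states, which do not depend on $u$.

Within such a term, each copy answers $\sigma$ with probability $\|\alpha_\sigma(u)\|^2$. Here $\alpha_\pm$ are trigonometric polynomials of degree at most $q$, with $\|\alpha_+\|^2+\|\alpha_-\|^2=1$. The probability of a win is
$$\sum_{\sigma\text{ valid}}\|\alpha_\sigma(u)\|^4\le\max_{\sigma\text{ valid}}\|\alpha_\sigma(u)\| .$$
By Lemma 3.2 its expectation is at most $1-\theta$. Summing over the records,
$$\mathbb E\|G_i(y)\Phi(y^{(i)})\|^2\le(1-\theta)\,\mathbb E\|\Phi(y)\|^2 .$$
The triangle inequality and (7) now give
$$\mathbb E\|G_i(y)\Phi(y)\|^2\le\Big(\sqrt{1-\theta}+\sqrt{2D/N}\Big)^2\mathbb E\|\Phi(y)\|^2\le(1-\theta/4)^2\,\mathbb E\|\Phi(y)\|^2 .$$
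Each round thus multiplies the probability of having always won by at most $e^{-\theta/2}$. ∎

*Proof of Theorem 6.2.* If $q\ge t/(\gamma\epsilon)$, the bound already holds. Otherwise $D=O(t^2/(\gamma\epsilon))$ and $1/\theta=O(t/\epsilon)$, so Lemma 6.4 applies when $C_0$ is large enough. Together with Lemma 6.3 and $\epsilon\le1/10$, it gives
$$\frac{m\theta}2\le2S\ln2-2\ln(1-6\epsilon)\le20(S+\epsilon).$$
Hence $1+\gamma q=\Omega(t/(S+\epsilon))$. Claim 3.1 gives $\gamma q\ge0.4$, and the theorem follows. ∎

The lower bounds also apply to consistent phase estimation. One query to our hard inputs, applied to a common eigenvector of the rotations, implements the unitary $\mathrm{diag}(e^{\mathrm iy_1},\dots,e^{\mathrm iy_N})$. If $\widetilde y_i$ is within $\gamma/4$ of $y_i$, then the sign of $\sin\widetilde y_i$ is valid. A consistent oracle for rounded eigenphases therefore gives a consistent labeller, at two calls per label.

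Our bounds concern queries and stored qubits, and we do not claim that the term $\sqrt k$ is optimal. We leave open whether Theorem 6.2 extends from a worst-case query budget in each call to an expected one.
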